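# A Short Convergence Proof for First-Order Federated Bilevel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated bilevel optimization (FBO) can be carried out with gradients alone. Yang, Xiao, Ma and Ji showed that their single-loop algorithm MemFBO, run for $T$ rounds with $P$ sampled clients and $\tau$ local steps, converges at the rate $\mathcal O((PT)^{-2/7})$ under partial participation and $\mathcal O((P\tau T)^{-2/7})$ under full participation. Their analysis couples a surrogate objective with two tracking errors and three client drifts. We give a short, self-contained proof of the same rates. After rescaling, MemFBO is a single stochastic recursion that decreases one explicit smooth potential, and a path-length estimate handles an arbitrary starting point. The proof needs no surrogate objective, penalized minimizer or tracking recursion. It also removes two of the original assumptions and bounds the average of the squared hypergradients, not only their minimum.

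## 1 Introduction

Bilevel optimization underlies learning tasks such as meta-learning (Finn, Abbeel, and Levine 2017) and hyperparameter selection (Franceschi et al. 2018). When the data are held by $n$ clients, these tasks lead to the FBO problem

$$\min_{x\in\mathbb R^p}\Phi(x):=F\big(x,y^*(x)\big),\qquad y^*(x):=\arg\min_{y\in\mathbb R^q}G(x,y),\tag{1}$$

where $F=\frac1n\sum_{i=1}^n f_i$, $G=\frac1n\sum_{i=1}^n g_i$, and client $i$ can sample gradients of $f_i$ and $g_i$. The MemFBO algorithm of Yang et al. (2025) solves (1) without inner loops or second derivatives. Their main result, Theorem 5.11, gives its convergence rate and shows a linear speedup in the number of sampled clients. This paper gives a simpler proof of that result. Our contributions are the following.

- We prove both rates of that theorem for the unmodified algorithm, from any initial point. Beyond calculus and elementary probability, no outside result is used.
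- The proof has one descent inequality. The three variables are treated as one vector, and local steps, data noise and client sampling are handled in one proposition.
- We do not need the Hessians of the $f_i$ to be Lipschitz, or the $g_i$ to be Lipschitz in $x$. Heterogeneity has to be bounded only at the lower-level solution.

## 2 Related Work

**Bilevel optimization.** Ghadimi and Wang (2018) analyzed stochastic bilevel methods that use second derivatives. Kwon et al. (2023) obtained the exponent $2/7$, up to a logarithm, with a first-order penalty method on one machine. Chen, Ma, and Zhang (2023) improved the exponent using inner loops, and Chen et al. (2026) did so using a projection and a moving average. These analyses all track the minimizer of a penalized lower-level problem. The minimax form of the penalty was studied by Lu and Mei (2023) and Wang et al. (2023). The Taylor expansion behind our Proposition 5.6, which relates minimax stationarity to the hypergradient, appears in Lu and Mei (2023).

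**Federated bilevel optimization.** Second-order FBO methods include FedNest (Tarzanagh et al. 2022) and SimFBO (Yang, Xiao, and Ji 2023). Besides MemFBO, first-order methods were given by Zhang et al. (2025), with a nine-term potential, and by Zhang et al. (2026), with a doubly smoothed and rescaled Lagrangian. Both obtain better sample complexity through variance reduction and mean-square smoothness, so their results do not cover MemFBO. The only earlier proof of the MemFBO theorem that we know is the original one.

**Minimax optimization and path length.** Our potential is an instance of the "primal value plus dual gap" potential of Yang, Kiyavash, and He (2020) and Yang et al. (2022). See Ha (2026) for its use with simultaneous updates, and Sharma, Panda, and Joshi (2023) for federated descent ascent. The drift estimate is the usual one for separate local and global stepsizes (Karimireddy et al. 2020). Bounding a path length by telescoping the square root of a potential goes back to Łojasiewicz; see Gupta, Balakrishnan, and Ramdas (2021). These tools are not new. Our contribution is to combine them so that they give the full MemFBO rates without a tracking analysis.

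## 3 Existing Analysis and Challenges

### 3.1 Tracking Challenges

For a multiplier $\lambda\ge1$, MemFBO works with the Lagrangians

$$\mathcal L_i(x,y,z)=f_i(x,y)+\lambda\big[g_i(x,y)-g_i(x,z)\big],\qquad \mathcal L=\frac1n\sum_{i=1}^n\mathcal L_i.$$

Yang et al. (2025) introduce the surrogate $\mathcal L^*(x)=\min_y\max_z\mathcal L(x,y,z)$, the corresponding minimizer $y^*_\lambda(x)$, and the Lyapunov function

$$\mathcal L^*(x_t)+K_z\mathbb E\|z_t-y^*(x_t)\|^2+K_y\mathbb E\|y_t-y^*_\lambda(x_t)\|^2.$$

This route requires regularity of $\mathcal L^*$ and $y^*_\lambda$, uniformly in $\lambda$, and a comparison of $\nabla\mathcal L^*$ with $\nabla\Phi$. Each of the three terms then needs its own recursion, and each variable needs a drift bound and a second-moment bound. These estimates depend on one another, so they must be balanced jointly through the weights and six stepsizes.

### 3.2 Our Solution: One Explicit Potential

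Put $\delta=1/\lambda$, $w=(x,y,z)$ and $G^*(x)=G(x,y^*(x))$. We use

$$V(w)=\delta F(x,y)+\big[G(x,y)-G^*(x)\big]+\big[G(x,z)-G^*(x)\big].\tag{2}$$

Equivalently, $V=\delta(2\max_z\mathcal L-\mathcal L)$. This function is smooth uniformly in $\lambda$, and the mean direction of MemFBO is a descent direction for it. The usual one-step analysis of stochastic gradient descent therefore applies.

One difficulty remains. The exponent $2/7$ requires the initial gap $V-\inf V$ to be $\mathcal O(\delta)$. From a general starting point the gap is of order one, and plain telescoping gives only the exponent $1/4$. We show that the gap falls to $\mathcal O(\delta)$ within a bounded path length, which recovers the full rate.

## 4 The MemFBO Algorithm

We recall the algorithm of Yang et al. (2025) and then write it as one recursion.

**Local updates.** In round $t$, the server draws a uniformly random set $\mathcal C_t$ of $P$ distinct clients, independently of all other randomness. Each of them starts from $w_i^0=w_t$ and, for $k=0,\dots,\tau-1$, computes

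$$\begin{aligned}
x_i^{k+1}&=x_i^k-\eta_x\nabla_x\mathcal L_i(w_i^k;\xi_i^k),\\
y_i^{k+1}&=y_i^k-\eta_y\nabla_y\mathcal L_i(w_i^k;\psi_i^k),\\
z_i^{k+1}&=z_i^k-\eta_z\nabla_y g_i(x_i^k,z_i^k;\zeta_i^k).
\end{aligned}$$

The samples are independent across clients, steps and rounds. We suppress the index $t$ on local quantities.

**Aggregation and global updates.** For each of $x,y,z$, the $P\tau$ stochastic gradients used in the round are averaged. The server subtracts these averages from $x_t,y_t,z_t$, with stepsizes $\gamma_x,\gamma_y,\gamma_z$ respectively.

**Rescaling.** Let $\kappa=L/\mu\ge1$, with $L$ and $\mu$ as in Section 5.1, and let $\theta=1/(3\kappa^2)$. We take

$$(\gamma_x,\gamma_y,\gamma_z)=\gamma\,(\theta\delta,\delta,1),\qquad(\eta_x,\eta_y,\eta_z)=\eta\,(\theta\delta,\delta,1),\tag{3}$$

and define

$$d_i(w)=\begin{pmatrix}\theta\big[\delta\nabla_xf_i(x,y)+\nabla_xg_i(x,y)-\nabla_xg_i(x,z)\big]\\ \delta\nabla_yf_i(x,y)+\nabla_yg_i(x,y)\\ \nabla_yg_i(x,z)\end{pmatrix},\qquad d=\frac1n\sum_{i=1}^nd_i.\tag{4}$$

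The three blocks of $d$ are written $d_x,d_y,d_z$. If $u_i^k$ denotes the error in the stochastic estimate of $d_i(w_i^k)$, then MemFBO is exactly

$$w_i^{k+1}=w_i^k-\eta\big(d_i(w_i^k)+u_i^k\big),\qquad w_{t+1}=w_t-\frac{\gamma}{P\tau}\sum_{i\in\mathcal C_t}\sum_{k=0}^{\tau-1}\big(d_i(w_i^k)+u_i^k\big).\tag{5}$$

## 5 Convergence Analysis

### 5.1 Assumptions and Definitions

**Definition 5.1.** A random point $\bar x$ is $\epsilon$-stationary if $\mathbb E\|\nabla\Phi(\bar x)\|^2\le\epsilon$.

**Assumption 5.2.** Each $f_i$ is continuously differentiable. Each $g_i$ is twice continuously differentiable and $\mu$-strongly convex in $y$. Moreover, $\inf\Phi>-\infty$.

The lower bound on $\Phi$ is implicit in Yang et al. (2025). It cannot be omitted: the functions $f_i=x$ and $g_i=y^2/2$ satisfy all their listed assumptions and give $\nabla\Phi\equiv1$.

**Assumption 5.3.** The maps $f_i$, $\nabla f_i$, $\nabla g_i$ and $\nabla^2g_i$ are $L$-Lipschitz in $(x,y)$.

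**Assumption 5.4.** The sampled gradients of $f_i$ and $g_i$ are unbiased, with variances at most $\sigma_f^2$ and $\sigma_g^2$.

**Assumption 5.5.** For every $x$, we have $\frac1n\sum_{i=1}^n\|\nabla_yg_i(x,y^*(x))\|^2\le\sigma_{gh}^2$.

Apart from the lower bound just discussed, these conditions follow from Assumptions 5.3–5.6 of Yang et al. (2025). Take $L$ to be the largest of their Lipschitz constants, and evaluate their heterogeneity condition at $y=y^*(x)$.

Throughout, $C$ denotes a constant that may change from line to line. It depends only on $L,\mu,\sigma_f,\sigma_g,\sigma_{gh}$ and on the initial quantities $\Phi(x_0)-\inf\Phi$, $\|y_0-y^*(x_0)\|$ and $\|z_0-y^*(x_0)\|$. The same holds for $K$ below and for the constants in $\mathcal O(\cdot)$. None of them depends on $n,P,\tau,T$ or $\lambda$.

### 5.2 Convergence and Complexity Analysis

The following propositions hold under Assumptions 5.2–5.5 for every $\delta\in(0,1]$. They are proved in Appendix A. The first shows that it suffices to make $d$ small.

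**Proposition 5.6.** *For every $w=(x,y,z)$,*

$$\|\nabla\Phi(x)\|\le C\min\big\{1,\ \|d(w)\|/\delta+\delta\big\}.$$

Thus $\|d\|=\mathcal O(\delta^2)$ gives a hypergradient of size $\mathcal O(\delta)$. The second proposition collects what we need about the potential.

**Proposition 5.7.** *The function $V$ is bounded below and has a $C$-Lipschitz gradient. There is a constant $K$ such that, for every $w$,*

$$\|\nabla V(w)\|\le C\|d(w)\|,\qquad\langle\nabla V(w),d(w)\rangle\ge\tfrac12\|d(w)\|^2,\tag{6}$$

$$V(w)-\inf V\le K\|d(w)\|^2+C\delta\big(1+\|x-x_0\|\big).\tag{7}$$

Inequality (6) gives descent. Inequality (7) is a Polyak–Łojasiewicz inequality up to an error, and that error is $\mathcal O(\delta)$ while $x$ stays within a bounded distance of $x_0$.

The federated structure enters only through the third proposition. Define the effective batch size

$$B=\min\Big\{P\tau,\ \frac{P(n-1)}{n-P},\ T^{4/3}\Big\}\ge1,\tag{8}$$

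where the middle entry is $+\infty$ when $P=n$. Let $\mathbb E_t$ denote expectation given the history before round $t$.

**Proposition 5.8.** *If $\eta\tau\le1/(12L)$, then $w_{t+1}=w_t-\gamma\big(d(w_t)+b_t+u_t\big)$, where $\mathbb E_tu_t=0$ and*

$$\mathbb E_t\|b_t\|^2\le C(\eta\tau)^2\big(1+\|d(w_t)\|^2\big),\qquad\mathbb E_t\|u_t\|^2\le\frac CB\big(1+\|d(w_t)\|^2\big).$$

Here $b_t$ comes from client drift, and $u_t$ from sampling clients and data. The three propositions give the main result, which is proved in Appendix B.

**Theorem 5.9.** *Under Assumptions 5.2–5.5, there is a constant $c>0$, independent of $n,P,\tau,T$, with the following property. Run MemFBO from any $(x_0,y_0,z_0)$ with the stepsizes (3) and*

$$\lambda=(BT)^{1/7},\qquad\gamma=\frac{c\lambda^3}{T},\qquad0<\eta\le\frac{c}{\tau\lambda^2}.\tag{9}$$

*Then*

$$\min_{0\le t<T}\mathbb E\|\nabla\Phi(x_t)\|^2\le\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\Phi(x_t)\|^2=\mathcal O\big((BT)^{-2/7}\big).\tag{10}$$

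*In particular, the rate is*

- *$\mathcal O(P^{-2/7}T^{-2/7})$ under partial participation, for any $\tau$ and $P=\mathcal O(T^{4/3})$;*
- *$\mathcal O(P^{-2/7}\tau^{-2/7}T^{-2/7})$ under full participation, for $P\tau=\mathcal O(T^{4/3})$.*

*The second rate also holds when $P=n$ is relaxed to $P\ge\frac{(\tau-1)n}{\tau}+1$.*

These are the rates of Theorem 5.11 of Yang et al. (2025) and of the remark following it, where $\|\Phi(x_t)\|$ is a misprint for $\|\nabla\Phi(x_t)\|$. The growth conditions hold automatically when $P$ and $\tau$ are fixed. They match the largest value $\tau=\mathcal O(P^{-1}T^{4/3})$ allowed in the discussion of their Corollary 5.12. Some such cap is necessary, since for $T=1$ the left side of (10) is $\|\nabla\Phi(x_0)\|^2$ however large $P$ and $\tau$ are. Bound (10) itself holds for all $P,\tau,T$.

The complexity bounds of that paper follow as well.

**Corollary 5.10.** *Let $0<\epsilon\le1$ and $P\le\epsilon^{-2}$. In each of the following settings, a uniformly chosen iterate is $\epsilon$-stationary and the sample complexity is $P\tau T=\mathcal O(\epsilon^{-3.5})$.*

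***Partial participation:*** *$\tau=\mathcal O(1)$, with $T=\mathcal O(P^{-1}\epsilon^{-3.5})$ communication rounds.*

***Full participation:*** *$\tau=\lceil P^{-1}\epsilon^{-2}\rceil$, with $T=\mathcal O(\epsilon^{-1.5})$ communication rounds.*

## 6 Conclusion

The convergence rates of MemFBO follow from one descent inequality for the explicit potential (2), together with a path-length bound for the initial phase. The argument treats partial and full participation together and needs fewer assumptions than the original analysis.

## References

Chen, L.; Ma, Y.; and Zhang, J. 2023. Near-optimal nonconvex-strongly-convex bilevel optimization with fully first-order oracles. *arXiv:2306.14853*.

Chen, X.; Yang, M.; Hu, Q.; and Yang, T. 2026. A single-loop, constant-batch first-order penalty method for stochastic bilevel optimization. *arXiv:2610.07290*.

Finn, C.; Abbeel, P.; and Levine, S. 2017. Model-agnostic meta-learning for fast adaptation of deep networks. In *ICML*, 1126–1135.

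Franceschi, L.; Frasconi, P.; Salzo, S.; Grazzi, R.; and Pontil, M. 2018. Bilevel programming for hyperparameter optimization and meta-learning. In *ICML*, 1568–1577.

Ghadimi, S.; and Wang, M. 2018. Approximation methods for bilevel programming. *arXiv:1802.02246*.

Gupta, C.; Balakrishnan, S.; and Ramdas, A. 2021. Path length bounds for gradient descent and flow. *Journal of Machine Learning Research*, 22(68): 1–63.

Ha, J. 2026. Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games. *arXiv:2610.07814*.

Karimireddy, S. P.; Kale, S.; Mohri, M.; Reddi, S.; Stich, S.; and Suresh, A. T. 2020. SCAFFOLD: Stochastic controlled averaging for federated learning. In *ICML*.

Kwon, J.; Kwon, D.; Wright, S.; and Nowak, R. D. 2023. A fully first-order method for stochastic bilevel optimization. In *ICML*, 18083–18113.

Lu, Z.; and Mei, S. 2023. First-order penalty methods for bilevel optimization. *arXiv:2301.01716*.

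Sharma, P.; Panda, R.; and Joshi, G. 2023. Federated minimax optimization with client heterogeneity. *arXiv:2302.04249*.

Tarzanagh, D. A.; Li, M.; Thrampoulidis, C.; and Oymak, S. 2022. FedNest: Federated bilevel, minimax, and compositional optimization. In *ICML*, 21146–21179.

Wang, X.; Pan, R.; Pi, R.; and Zhang, T. 2023. Effective bilevel optimization via minimax reformulation. *arXiv:2305.13153*.

Yang, J.; Kiyavash, N.; and He, N. 2020. Global convergence and variance-reduced optimization for a class of nonconvex-nonconcave minimax problems. *arXiv:2002.09621*.

Yang, J.; Orvieto, A.; Lucchi, A.; and He, N. 2022. Faster single-loop algorithms for minimax optimization without strong concavity. In *AISTATS*. arXiv:2112.05604.

Yang, Y.; Xiao, P.; and Ji, K. 2023. SimFBO: Towards simple, flexible and communication-efficient federated bilevel learning. *arXiv:2305.19442*.

Yang, Y.; Xiao, P.; Ma, S.; and Ji, K. 2025. First-order federated bilevel learning. In *AAAI*.

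Zhang, X.; Yu, P.; Lu, Z.; and Gao, H. 2026. Smoothed gradient method for nonconvex federated stochastic bilevel optimization. *arXiv:2610.05290*.

Zhang, Y.; Dhaipule, R.; Tan, C. C.; Ling, H.; and Gao, H. 2025. Federated stochastic bilevel optimization with fully first-order gradients. In *IJCAI*, 7047–7055.

## Appendix A: Proofs of the Propositions

### A.1 Basic Facts

Write $y^*=y^*(x)$ and $d=d(w)$. Let $J=\nabla^2_{xy}G\,[\nabla^2_{yy}G]^{-1}$, evaluated at $(x,y^*)$, and let $\Pi=[\,I,\ -J\,]$. Then $\|J\|\le\kappa$. By the implicit function theorem applied to $\nabla_yG(x,y^*)=0$, the map $y^*$ has Jacobian $-J^\top$. The chain rule gives

$$\nabla\Phi(x)=\Pi\,\nabla F(x,y^*),\qquad\nabla G^*(x)=\nabla_xG(x,y^*).\tag{11}$$

Hence $y^*$, $\Phi$ and $\nabla G^*$ are $C$-Lipschitz.

Let $R=\|y-y^*\|+\|z-y^*\|$. Strong convexity gives $\mu\|v-y^*\|\le\|\nabla_yG(x,v)\|$ for every $v$. Taking $v=z$ and $v=y$, we get

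$$\mu\|z-y^*\|\le\|d_z\|,\qquad\mu\|y-y^*\|\le\|d_y\|+L\delta,\qquad\text{so}\quad\delta R+R^2\le C\big(\|d\|^2+\delta^2\big).\tag{12}$$

Since $\theta,\delta\le1$, each $d_i$ is $6L$-Lipschitz. By (4), $\|d_i(x,y^*,y^*)\|\le2L+2\|\nabla_yg_i(x,y^*)\|$. Assumption 5.5 and (12) therefore give

$$\frac1n\sum_{i=1}^n\|d_i(w)\|^2\le C(1+R^2)\le C\big(1+\|d\|^2\big).\tag{13}$$

The first inequality in (13) also shows that $\|d(w_0)\|\le C$.

### A.2 Proof of Proposition 5.6

We have $\|\nabla\Phi\|\le C$ by (11), so we may assume $\|d\|\le1$. Let $H$ be the matrix with $\nabla^2_{xy}G(x,y^*)$ stacked above $\nabla^2_{yy}G(x,y^*)$, so that $\Pi H=0$. Expanding around $y^*$ gives

$$\begin{pmatrix}d_x/\theta\\ d_y-d_z\end{pmatrix}=\delta\nabla F(x,y)+\nabla G(x,y)-\nabla G(x,z)=\delta\nabla F(x,y^*)+H(y-z)+\rho,$$

where $\|\rho\|\le L\delta R+\frac L2R^2$ by Assumption 5.3. Multiply by $\Pi$ and use (11) and (12):

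$$\delta\|\nabla\Phi(x)\|\le C\big(\|d\|+\|d\|^2+\delta^2\big)\le C\big(\|d\|+\delta^2\big).\qquad\blacksquare$$

### A.3 Proof of Proposition 5.7

The gradient of $V$ is $C$-Lipschitz because those of $F$, $G$ and $G^*$ are. By (2), (4) and (11),

$$\nabla V=\big(d_x/\theta+2e,\ d_y,\ d_z\big),\qquad e=\nabla_xG(x,z)-\nabla_xG(x,y^*).$$

By (12), $\|e\|\le\kappa\|d_z\|$. Hence $\|\nabla V\|\le C\|d\|$, and

$$\langle\nabla V,d\rangle\ge3\kappa^2\|d_x\|^2-2\kappa\|d_x\|\|d_z\|+\|d_y\|^2+\|d_z\|^2\ge\tfrac12\|d\|^2,$$

using $2\kappa\|d_x\|\|d_z\|\le2\kappa^2\|d_x\|^2+\frac12\|d_z\|^2$. This proves (6).

Next, $|F(x,y)-\Phi(x)|\le L\|y-y^*\|$, and $G(x,v)-G^*(x)$ lies between $\frac\mu2\|v-y^*\|^2$ and $\frac L2\|v-y^*\|^2$. Therefore

$$-\frac{L^2\delta^2}{2\mu}\le\frac\mu2\|y-y^*\|^2-L\delta\|y-y^*\|\le V(w)-\delta\Phi(x)\le L\delta R+\frac L2R^2.$$

The lower bound gives $\inf V\ge\delta\inf\Phi-C\delta^2$. The upper bound and (12) then give

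$$V(w)-\inf V\le C\big(\|d\|^2+\delta^2\big)+\delta\big(\Phi(x)-\inf\Phi\big).$$

Since $\Phi$ is $C$-Lipschitz and $\delta\le1$, this implies (7). $\blacksquare$

### A.4 Proof of Proposition 5.8

We may let all $n$ clients perform their local steps and draw $\mathcal C_t$ afterwards, since this does not change the law of the iterates. By Assumption 5.4 and Minkowski's inequality, each $u_i^k$ has conditional mean zero and conditional second moment at most $\sigma^2$, where $\sigma=2\sigma_f+4\sigma_g$. By (5), the decomposition holds with

$$b_t=\frac1{P\tau}\sum_{i\in\mathcal C_t}\sum_{k<\tau}\big[d_i(w_i^k)-d_i(w_t)\big],$$

$$u_t=\Big[\frac1P\sum_{i\in\mathcal C_t}d_i(w_t)-d(w_t)\Big]+\frac1{P\tau}\sum_{i\in\mathcal C_t}\sum_{k<\tau}u_i^k.$$

Both parts of $u_t$ are centered. Given $\mathcal C_t$, the $u_i^k$ are centered and pairwise orthogonal. The variance formula for sampling without replacement therefore gives

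$$\mathbb E_t\|u_t\|^2\le\frac{n-P}{P(n-1)}\cdot\frac1n\sum_{i=1}^n\|d_i(w_t)-d(w_t)\|^2+\frac{\sigma^2}{P\tau},$$

where the first term is zero if $P=n$. The bound on $u_t$ follows from (8) and (13).

Let $\Delta_i=\max_{k<\tau}(\mathbb E_t\|w_i^k-w_t\|^2)^{1/2}$, which is finite because $d_i$ is Lipschitz. Summing the local steps and applying Minkowski's inequality gives

$$\Delta_i\le\eta\tau\big(\|d_i(w_t)\|+6L\Delta_i+\sigma\big).$$

As $6L\eta\tau\le\frac12$, we get $\Delta_i\le2\eta\tau(\|d_i(w_t)\|+\sigma)$. By Jensen's inequality, $\mathbb E_t\|b_t\|^2\le\frac{36L^2}{n}\sum_i\Delta_i^2$, and (13) finishes the proof. $\blacksquare$

## Appendix B: Proofs of Theorem 5.9 and Corollary 5.10

Let $c\le\min\{1,1/(12L)\}$, to be fixed in Step 1. The constants $C$ below do not depend on $c$. By (8) and (9),

$$\delta\le1,\qquad\gamma\le c,\qquad\gamma/B=c\delta^4,\qquad\eta\tau\le c\delta^2,\qquad\gamma T=c\delta^{-3}.$$

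Define the deterministic sequences

$$r_t=\big(\mathbb E\|d(w_t)\|^2+\delta^4\big)^{1/2}>0,\qquad Z_t=\mathbb EV(w_t)-\inf V+\tfrac\gamma2(T-t)\delta^4\ge0.$$

They are finite, because Proposition 5.8 shows inductively that $w_t$ is square integrable. Proposition 5.8 and (7) give

$$\mathbb E\|b_t\|^2+\gamma\,\mathbb E\|u_t\|^2\le Cc\,\delta^4\big(1+\mathbb E\|d(w_t)\|^2\big)\le Cc\,r_t^2,\tag{14}$$

$$Z_t\le Kr_t^2+C\delta\big(1+\mathbb E\|x_t-x_0\|\big).\tag{15}$$

In particular, $Z_0\le C$.

**Step 1: descent.** By smoothness of $V$, (6), $\mathbb E_tu_t=0$ and (14),

$$\begin{aligned}
Z_{t+1}-Z_t&\le-\tfrac\gamma2r_t^2+C\gamma r_t\big(\mathbb E\|b_t\|^2\big)^{1/2}+C\gamma^2\big(r_t^2+\mathbb E\|b_t\|^2+\mathbb E\|u_t\|^2\big)\\
&\le-\gamma\big(\tfrac12-C\sqrt c\big)r_t^2.
\end{aligned}$$

Fix $c$ so that $C\sqrt c\le\frac14$ in the last line. Then

$$\tfrac\gamma4r_t^2\le Z_t-Z_{t+1}\qquad(0\le t<T).\tag{16}$$

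**Step 2: the initial phase has bounded length.** Let $s$ be the first $t<T$ with $Z_t>2Kr_t^2$, and let $s=T$ if there is none. The index $s$ is deterministic. For $t<s$, (16) gives

$$\tfrac\gamma4r_t^2\le2\sqrt{Z_t}\,\big(\sqrt{Z_t}-\sqrt{Z_{t+1}}\big)\le2\sqrt{2K}\,r_t\big(\sqrt{Z_t}-\sqrt{Z_{t+1}}\big).$$

Dividing by $r_t$ and summing, we obtain

$$\gamma\sum_{t<s}r_t\le8\sqrt{2KZ_0}\le C.\tag{17}$$

Also $\gamma\sum_{t<s}r_t^2\le4Z_0\le C$ by (16). The $u_t$ are martingale differences, so (14) yields

$$\begin{aligned}
\mathbb E\|x_s-x_0\|&\le\gamma\sum_{t<s}\big(r_t+\mathbb E\|b_t\|\big)+\gamma\Big(\sum_{t<s}\mathbb E\|u_t\|^2\Big)^{1/2}\\
&\le C\gamma\sum_{t<s}r_t+C\Big(\gamma\sum_{t<s}r_t^2\Big)^{1/2}\le C.
\end{aligned}$$

**Step 3: the remaining potential is small.** If $s<T$, then (15), the choice of $s$ and the last bound give $Z_s\le\frac12Z_s+C\delta$. Hence $Z_s\le C\delta$, and (16) gives

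$$\gamma\sum_{s\le t<T}r_t^2\le C\delta.\tag{18}$$

If $s=T$, this sum is empty and (18) still holds.

**Step 4: the rate.** By Proposition 5.6, $\mathbb E\|\nabla\Phi(x_t)\|^2\le C\min\{1,r_t^2/\delta^2\}$, which is also at most $Cr_t/\delta$. Using (17) before time $s$ and (18) from time $s$ on,

$$\gamma\sum_{t<T}\mathbb E\|\nabla\Phi(x_t)\|^2\le\frac{C\gamma}{\delta}\sum_{t<s}r_t+\frac{C\gamma}{\delta^2}\sum_{s\le t<T}r_t^2\le\frac C\delta.$$

Dividing by $\gamma T=c\delta^{-3}$ bounds the average by $(C/c)\,\delta^2=(C/c)(BT)^{-2/7}$. This is (10).

Since $n-P\le n-1$, we always have $B\ge\min\{P,T^{4/3}\}$. If $P=n$ or $P\ge\frac{(\tau-1)n}{\tau}+1$, then $n-P\le(n-1)/\tau$, so $B=\min\{P\tau,T^{4/3}\}$. In these two cases, (10) is respectively

$$\mathcal O\big((PT)^{-2/7}+T^{-2/3}\big)\qquad\text{and}\qquad\mathcal O\big((P\tau T)^{-2/7}+T^{-2/3}\big).\tag{19}$$

Under the stated growth conditions, the term $T^{-2/3}$ is absorbed by the first term. This proves Theorem 5.9. $\blacksquare$

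For Corollary 5.10, let $A$ be a large constant. Take $T=\lceil AP^{-1}\epsilon^{-3.5}\rceil$ under partial participation and $T=\lceil A\epsilon^{-1.5}\rceil$ under full participation. Since $P\le\epsilon^{-2}$, the corresponding bound in (19) is $\mathcal O(A^{-2/7}\epsilon)$, which is at most $\epsilon$ for $A$ large enough. In both cases $P\tau T=\mathcal O(\epsilon^{-3.5})$. $\blacksquare$
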